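\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}{Definition}[section]

\newcommand{\hd}{\hat{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}

\title{Distorted metrics on networks of bounded treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a metric on $n$ points is within a factor $c$ of the path
metric of an unknown weighted network of treewidth at most $k$, where $k$
is fixed. We show how to find, in quasi-polynomial time, a network of
treewidth at most $k$ which fits the metric within a factor
$O_k(c^2\log n)$. Nothing is assumed about edge lengths, degrees or the
number of hidden vertices. The method also applies when only short
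distances are reliable. If treewidth $10k+9$ is allowed, a factor
$O_k((c\log n)^{2+\eps})$ is obtained in polynomial time for every fixed
$\eps>0$.

When the treewidth may not increase, the exponent $2$ is optimal. For every
$k\ge1$ it is NP-hard to achieve distortion $c^{2-\eps}$, and NP-hard to
approximate the least distortion within a factor $n^{1/2-\eps}$. Our
algorithm gives the ratio $O_k(\sqrt{n\log n})$. Hence, unless NP has
quasi-polynomial algorithms, the best ratio attainable in quasi-polynomial
time has exponent exactly $1/2$ for every $k$.
\end{abstract}

\section{Introduction}

A distance method in phylogeny starts from estimates of the distances
between species and looks for a history that explains them. Mossel
\cite{Mossel} treated this as a question about {\em distorted metrics}. In
his setting the history is a binary tree on $n$ leaves with edge lengths in
$[f,g]$, and the distances below a cutoff $M$ are known up to an error less
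than $f/2$. He showed that the tree can then be recovered in polynomial
time, except for $2^{-\Omega(M/g)}n$ edges. The bounds on the edge lengths
were removed in \cite{DMR} by contracting edges shorter than the error, and
circular split networks were treated in \cite{RW}.

Two common features of data fall outside this setting. First,
hybridization and lateral transfer produce histories with cycles. A
convenient measure of their complexity is {\em treewidth}: trees have
treewidth $1$, series-parallel networks have treewidth at most $2$, and
level-$\ell$ phylogenetic networks have treewidth at most $\ell+1$. Second,
a misspecified mutation model gives errors which grow with the distance and
persist however long the sequences are. The history is then not
identifiable in general, and the natural goal is to find one which is
equally simple and fits nearly as well. This leads to the following
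problem. Given a metric which is within a factor $c$ of some network of
treewidth $k$, how good a network of treewidth $k$ can be found
efficiently?

For trees and additive error, a $3$-approximation is given in \cite{ABFPT}.
For trees and multiplicative error, the best published bound known to us is
that of B\u{a}doiu, Indyk and Sidiropoulos \cite{BIS}. Their polynomial time
algorithm has distortion $(c\log n)^{O(\sqrt{\log\Delta})}$, where $\Delta$
is the ratio of the largest distance to the smallest. Chepoi, Dragan,
Newman, Rabinovich and Vax\`es \cite{CDNRV} noted hardness for a small
constant factor. By analogy with embeddings into the line \cite{BCIS}, they
suggested that every constant factor might be NP-hard.

Beyond trees, the known algorithms need restrictions on the input. For
metrics of unweighted graphs, \cite{CDNRV} gives a constant factor
approximation for outerplanar targets and raises the question of
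series-parallel and more general targets, and \cite{CFLSS} treats
subdivisions of a fixed graph. The algorithm of \cite{NR} embeds into a
{\em given} graph of bounded treewidth, in time which depends on $\Delta$
and is exponential in $c$ and in the doubling dimension. The closest
structural work is \cite{ACKPPR}, on tree decompositions of unweighted
graphs whose bags are covered by few balls. We know of no earlier
nontrivial approximation for general metrics and any $k\ge2$.

In this paper we show that for every fixed $k$ the answer is governed by
$c^2$. We achieve distortion $O_k(c^2\log n)$ in time $n^{O_k(\log^2 n)}$,
with no increase in the treewidth, and we prove that achieving $c^{2-\eps}$
is NP-hard. The two bounds also give the same exponent, $1/2$, for the
approximation ratio as a function of $n$. Increasing the treewidth by a
constant factor allows us either to remove the factor $\log n$ or to run in
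polynomial time.

The main difficulty can be described as follows. A separator of the true
network has only $k+1$ vertices, so it can be guessed. The distorted metric
then breaks the points into pieces, each of which lies on one side of the
separator. However, there may be very many pieces, and the data do not say
which side each one is on. We give each such piece its own copy of the
network, attached along the separator. This does not increase the
treewidth, but it forces a detour on paths leaving the piece. The key
observation is that whenever this detour is too long, the piece contains a
point close to an earlier separator, and that point reveals its side.

The paper is organized as follows.
\begin{itemize}
\item Section \ref{sec:def} defines the model and states the results.
\item Section \ref{sec:sep} explains what a distorted metric reveals about
a separator, and how networks are assembled from separators.
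\item Section \ref{sec:main} gives the main algorithm.
\item Section \ref{sec:lower} proves the lower bound. It encodes a clause
by a zigzag path which can be folded onto a segment in three ways.
\item Section \ref{sec:var} gives the two variants with larger treewidth.
\end{itemize}

\section{Definitions and main results}\label{sec:def}

Let $X$ be a set of $n\ge2$ points. A {\em network on $X$} is a finite
undirected graph $H$ with positive edge lengths whose vertex set contains
$X$. Its path metric is denoted $d_H$, and equals $\infty$ between
different components.

A {\em tree decomposition} of $H$ is a tree $T$ with a {\em bag}
$B_s\subset V(H)$ at each node $s$. Every edge of $H$ must lie in some bag,
and the nodes whose bags contain a given vertex must form a nonempty
subtree. We call $H$ a {\em $k$-network} if it has treewidth at most $k$,
that is, if it has a tree decomposition with bags of size at most $k+1$.
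Throughout, $k\ge1$ is fixed.

\begin{Definition}
Let $\omega:[0,\infty]\to[0,\infty]$ be nondecreasing with
$\omega(s)\ge s$. A finite-valued metric $\hd$ on $X$ is an
{\em $\omega$-distortion} of the network $H$ if
\[
\hd(x,y)\le d_H(x,y)\le\omega(\hd(x,y))\qquad\mbox{for all }x,y\in X.
\]
When $\omega(s)=cs$ we say that $H$ has {\em distortion at most $c$}. We
write $c_k(\hd)$ for the infimum of such $c$ over all $k$-networks $H$.
\end{Definition}

The input consists of the rational matrix $\hd$ and the values of $\omega$
at its entries. Running times omit a factor polynomial in the bit length of
the input. Our main result says that a network can be found whose error is
roughly that of applying $\omega$ twice.

\begin{Theorem}\label{thm:main}
For every $k\ge1$ there are a constant $\kappa=\kappa(k)$ and a
deterministic algorithm with running time $n^{O(k^2\log^2n)}$ with the
following property. Given an $\omega$-distortion $\hd$ of an unknown
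$k$-network, it returns a $k$-network $H'$ such that for all $x,y\in X$,
\[
\hd(x,y)\le d_{H'}(x,y)\le
64\,\kappa\log_2(2n)\;\omega\bigl(\kappa\,\omega(\hd(x,y))\bigr).
\]
\end{Theorem}

\begin{Corollary}\label{cor:main}
Given any metric $\hd$ on $n$ points, one can find in time
$n^{O(k^2\log^2n)}$ a $k$-network of distortion
$O_k(c_k(\hd)^2\log n)$ whose distortion is also at most
$O_k(\sqrt{n\log n})\,c_k(\hd)$.
\end{Corollary}

\begin{proof}
A minimum spanning tree has distortion at most $n-1$, since every edge on
its path from $x$ to $y$ has length at most $\hd(x,y)$. Run the algorithm
with $\omega(s)=cs$ for each power of two $1\le c\le2n$. Return the best of
the resulting networks and the minimum spanning tree. The second bound
follows from $\min\{c^2\log n,n\}\le c\sqrt{n\log n}$.
\end{proof}

Both exponents in the corollary are optimal.

\begin{Theorem}\label{thm:lower}
Fix $k\ge1$ and $\eps>0$. Given a metric $\hd$ on $n$ points and a number
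$c$, it is NP-hard to distinguish between
\[
c_k(\hd)\le c\qquad\mbox{and}\qquad
c_k(\hd)>c\cdot\max\{c^{1-\eps},\,n^{1/2-\eps}\}.
\]
\end{Theorem}

Finally, more is possible if the treewidth may grow by a constant factor.

\begin{Theorem}\label{thm:var}
Let $\hd$ be any metric on $n$ points and let $c=c_k(\hd)$.
\begin{itemize}
\item[(a)] A $(3k+2)$-network of distortion $O_k(c^2)$ can be found in time
$n^{O(k\log n)}$.
\item[(b)] For $0<\eps\le1$, a $(10k+9)$-network of distortion
$O_k((c\log n)^{2+\eps})$ can be found in time $n^{O(k^2\log(2/\eps))}$.
\end{itemize}
\end{Theorem}

Theorem \ref{thm:lower} does not apply to outputs of larger treewidth, and
we do not know whether the exponent $2$ is necessary in Theorem
\ref{thm:var}. We also leave open whether Theorem \ref{thm:main} holds in
polynomial time for all $k$.

\medskip\noindent{\bf Unreliable long distances.}
A cutoff as in \cite{Mossel} is a special case of the model. Let $H$ be a
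$k$-network. Suppose that we have symmetric estimates $\delta(x,y)$ which
are finite whenever $d_H(x,y)\le M$, and which satisfy
$d_H/c\le\delta\le d_H$ whenever they are finite. Let $\hd$ be the minimum
of $M$ and the shortest path metric generated by $\delta$. Then $\hd$ is an
$\omega$-distortion of $H$, where $\omega(s)=cs$ for $s<M$ and
$\omega(s)=\infty$ otherwise. Theorem \ref{thm:main} gives a $k$-network,
possibly disconnected, which contracts no $\hd$-distance and stretches
those below $M/(\kappa c)$ by at most $O_k(c^2\log n)$. This is a statement
about distances. We make no claim that the topology of $H$ is recovered.

\section{Separators and bag trees}\label{sec:sep}

This section collects the tools shared by our three algorithms. We first
remove the hidden vertices of the true network, using the Steiner point
removal theorem of Chang, Conroy, Le, Milenkovi\'c, Solomon and Than.

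\begin{Theorem}[\cite{CCLMST}]\label{thm:spr}
For every $r$ there is a constant $\kappa_r\ge1$ with the following
property. If $H$ is a connected network on $X$ with no $K_r$ minor, then
some minor $H_1$ of $H$ with vertex set $X$ can be given edge lengths so
that $d_H\le d_{H_1}\le\kappa_rd_H$ on $X$.
\end{Theorem}

Let $\hd$ be an $\omega$-distortion of a $k$-network. We may make the
network connected by adding bridges of length $\max\hd$. It has no
$K_{k+2}$ minor and its minors have treewidth at most $k$. So we may apply
Theorem \ref{thm:spr} with $\kappa=\kappa_{k+2}$, and then shorten every
edge $xy$ to length $\hd(x,y)$. By the triangle inequality, no distance
drops below $\hd$. After replacing $\omega$ by $\kappa\omega$ we are in the
following situation, which we assume in this section and in Sections
\ref{sec:main} and \ref{sec:var}:
\begin{quote}
$H$ is a connected $k$-network with vertex set $X$, each edge $xy$ has
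length $\hd(x,y)$, and $d=d_H$ satisfies $\hd\le d\le\omega(\hd)$.
\end{quote}

Fix a tree decomposition $(T,(B_s))$ of $H$ with at most $n$ nodes and
nonempty bags of size at most $k+1$. Both $H$ and $T$ are used only in the
analysis. If $x\notin B_s$, the nodes whose bags contain $x$ lie in one
component of $T-s$, which we call the {\em side} of $x$. Every path in $H$
between points on different sides meets $B_s$.

\begin{Definition}
Let $B,C\subset X$. Join two points $x,y\in C\setminus B$ if
\[
\hd(x,z)+\hd(z,y)>\omega(\hd(x,y))\qquad\mbox{for all }z\in B.
\]
The components of this graph are the {\em $B$-pieces} of $C$.
\end{Definition}

\begin{Lemma}\label{lem:pieces}
Every $B$-piece lies in one component of $H-B$. If two distinct points
$x,y\in C$ are not in a common $B$-piece, then some $z\in B$ satisfies
\begin{equation}\label{eq:hub}
\hd(x,z)+\hd(z,y)\le\omega(\hd(x,y)).
\end{equation}
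\end{Lemma}

\begin{proof}
If a shortest path from $x$ to $y$ passes through $z\in B$, then
(\ref{eq:hub}) holds. So joined points are connected in $H-B$. The second
claim holds by definition if $x,y\notin B$. If, say, $x\in B$, take $z=x$.
\end{proof}

The output will be described by a {\em bag tree}. This is any tree with a
set $B_v\subset X$ at each node $v$; the occurrences of a point need not be
connected. Its network has a vertex $(v,p)$ for each $p\in B_v$, and an
edge of length $\hd(p,q)$ between $(v,p)$ and $(v,q)$ for distinct
$p,q\in B_v$. We identify $(v,p)$ with $(v',p)$ whenever $v$ and $v'$ are
adjacent and both bags contain $p$. To {\em place} $x$ at $v$ is to let
$(v,x)$ represent $x$.

\begin{Lemma}\label{lem:bag}
If all bags have size at most $m+1$, the network of a bag tree has
treewidth at most $m$. The distance from $(v,p)$ to $(v',q)$ is at least
$\hd(p,q)$.
\end{Lemma}

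\begin{proof}
After the identifications, the bag tree is a tree decomposition of its
network. The second claim is the triangle inequality for $\hd$.
\end{proof}

Finally we need a recursion on $T$ of logarithmic depth, in the style of
Bodlaender \cite{Bod}. A {\em region} is a subtree $S$ of $T$ together with
at most two distinct {\em ports} $s_1,s_2$. The ports are nodes outside $S$
and adjacent to $S$. Other neighbors of $S$ may exist. We also allow
$S=\emptyset$ with two adjacent ports.

The {\em pivot} $s$ of a nonempty region is defined as follows. Take a
centroid of $S$, that is, a node whose removal leaves components of size at
most $|S|/2$. If there is at most one port, $s$ is this centroid. If there
are two, $s$ is the node of the path from $s_1$ to $s_2$ which is nearest
to the centroid. In both cases $s\in S$.

For each port $s_m$, let $S_m$ be the part of $S$ in the component of $T-s$
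that contains $s_m$. The {\em children} of the region are
\begin{itemize}
\item $S_m$ with ports $s_m$ and $s$, for each port $s_m$;
\item each component of $S-s$, with the single port $s$.
\end{itemize}
A nonempty $S_m$ therefore appears twice, with different ports.

\begin{Lemma}\label{lem:depth}
Let $h=2\lfloor\log_2n\rfloor+2$. Starting from $T$ with no ports, every
region reached by passing to a child $h$ times is empty.
\end{Lemma}

\begin{proof}
If there is at most one port, all children have size at most $|S|/2$. If
there are two, then $S_1$ and $S_2$ are connected and avoid the centroid,
so they have size at most $|S|/2$. The remaining children have one port.
Hence the size is at least halved in every two steps.
\end{proof}

\section{Distorted metrics on networks}\label{sec:main}

We now prove Theorem \ref{thm:main}. The algorithm is a backtracking search
of depth $h$. Each call creates at most one node of the output bag tree.

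Let $\lambda=1+1/h$. Let $\U$ consist of $0$ and of all integer powers of
$\lambda$ which lie in $[\ell,4n\ell]$ for some positive entry $\ell$ of
$\hd$. Then $|\U|=O(n^2\log^2n)$. A {\em table} for two nodes $v,v'$ is a
function $U:B_v\times B_{v'}\to\U$. It records a promise that the distance
from $(v,p)$ to $(v',q)$ in the output will be at most $U(p,q)$.

\medskip\noindent{\bf The algorithm.}
A call receives a depth $i$, a set $C\subset X$ of points to be placed, and
at most two ports $v_1,v_2$. Here the ports are nodes created by its
ancestors in the recursion. If there are two ports, it also receives a
table $U$ for them. Let $W$ be the union of the bags created by all its
proper ancestors. The first call has $i=0$, $C=X$ and no ports.

Suppose that $C=\emptyset$, that there are two ports, and that
\begin{equation}\label{eq:stop}
U(p,q)\ge\min_{z\in B_{v_1}\cap B_{v_2}}\bigl(\hd(p,z)+\hd(z,q)\bigr)
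\qquad\mbox{for all }p,q.
\end{equation}
Then the call joins $v_1$ to $v_2$ by an edge and succeeds. Otherwise, if
$i=h$, it fails. In the remaining case it tries every way of choosing
\begin{itemize}
\item a bag $B$ of size at most $k+1$ for a new node $v$;
\item for each port $v_m$, a table $U_m$ for $v_m,v$;
\item for each port $v_m$, a set $Y_m$ which is a union of $\hd$-balls,
one (possibly empty) centered at each $z\in W$.
\end{itemize}
The points of $C\cap B$ are placed at $v$.

Let $\G$ be the following auxiliary graph. Its vertices are the pairs
$(u,p)$, where $u$ was created by this call or by an ancestor and
$p\in B_u$. Vertices in the same bag are joined by edges of length $\hd$.
Each entry of each table chosen by this call or by an ancestor gives an
edge of that length. A choice is accepted if the following three conditions
hold.
\begin{enumerate}
\item If there are two ports, then for all $p,q$,
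\begin{equation}\label{eq:compose}
U(p,q)\ge\min_{z\in B}\bigl(U_1(p,z)+U_2(q,z)\bigr).
\end{equation}
\item For every $x\in C\cap B$ and every vertex $(u,z)$ of $\G$,
\begin{equation}\label{eq:place}
d_{\G}\bigl((v,x),(u,z)\bigr)\le16h\,\omega(\hd(x,z)).
\end{equation}
\item All the following calls of depth $i+1$ succeed. For each port $v_m$
there is a call with ports $v_m,v$ and table $U_m$. It receives the union of
the $B$-pieces of $C$ that meet $Y_m$; a piece meeting both $Y_1$ and $Y_2$
goes to the first call only. Every other $B$-piece is given to a call of
its own, with the single port $v$.
\end{enumerate}
The call returns the nodes and edges produced by the first accepted choice.
It fails if no choice is accepted.

Since $|W|\le(k+1)h$ and there are at most $n+1$ balls with a given center,
each call tries $n^{O(k^2\log n)}$ choices. Each choice makes at most $n+2$
calls. The total time is therefore $n^{O(k^2\log^2n)}$.

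We first show that any successful run gives a good network, whether or not
its choices are related to $H$.

\begin{Lemma}\label{lem:sound}
If the first call succeeds, it returns a bag tree whose network $H'$ is a
$k$-network with $\hd\le d_{H'}\le32h\,\omega(\omega(\hd))$.
\end{Lemma}

\begin{proof}
By induction, the nodes and edges returned by a call form a tree together
with its ports. Every point is placed exactly once. Lemma \ref{lem:bag}
gives the treewidth and the lower bound.

By (\ref{eq:stop}), (\ref{eq:compose}) and induction, every table used in
the output is an upper bound on the corresponding distances in $H'$. Hence
(\ref{eq:place}) holds with $d_{H'}$ in place of $d_{\G}$.

Given $x\ne y$, consider the last call whose set $C$ contains both, and let
$u$ be its node. The two points are not in a common $B_u$-piece of $C$. By
Lemma \ref{lem:pieces}, some $z\in B_u$ has both $\hd(x,z)$ and $\hd(y,z)$
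at most $\omega(\hd(x,y))$. Apply (\ref{eq:place}) to $x$ and to $y$, with
the vertex $(u,z)$.
\end{proof}

\begin{Lemma}\label{lem:complete}
The first call succeeds.
\end{Lemma}

\begin{proof}
We describe a choice for each call and show that all these choices are
accepted. Each call will correspond to a region $S$ whose ports have the
same bags as the ports of the call. We maintain three properties.
\begin{itemize}
\item[(i)] Every node of $T$ whose bag contains a point of $C$ lies in $S$.
\item[(ii)] If there are two ports, $U(p,q)$ is the least power of
$\lambda$ which is at least $\lambda^{h-i}d(p,q)$, and $U(p,p)=0$.
\item[(iii)] For all $x\in C$ and $z\in W$, the bag of some port contains a
point $p$ with $d(x,p)\le2\omega(\hd(x,z))$.
\end{itemize}
They hold for the first call, with $S=T$ and $W=\emptyset$. The table in
(ii) satisfies
\begin{equation}\label{eq:table}
d\le U\le\lambda^{h+1}d\le4d.
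\end{equation}
Its values lie in $\U$, because $\ell\le d(p,q)\le n\ell$, where $\ell$ is
the length of the longest edge on a shortest path from $p$ to $q$.

If $S$ is empty, then $C$ is empty and the two ports are adjacent in $T$.
Every path between their bags meets the intersection of these bags. So
(\ref{eq:stop}) holds and the call succeeds. By Lemma \ref{lem:depth} this
covers all calls of depth $h$.

\smallskip\noindent{\em The choice.}
Otherwise let $s$ be the pivot of $S$. Take $B=B_s$, and take the tables
$U_m$ prescribed by (ii) for depth $i+1$. Then $U_m\le\lambda^{h-i}d$. If
there are two ports, every path between their bags meets $B$, and
(\ref{eq:compose}) follows.

Let $Y_m$ be the union of the sets
\[
\{x:\omega(\hd(x,z))<d(z,B)\}
\]
over all $z\in W\setminus B$ whose side contains $s_m$. Since $\omega$ is
nondecreasing, each of these sets is a $\hd$-ball centered at $z$ or is
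empty. A point $x$ of such a ball has $d(x,z)<d(z,B)$, so it is on the same
side as $z$.

By (i) and Lemma \ref{lem:pieces}, each $B$-piece of $C$ occurs in a single
component of $S-s$. If the piece meets $Y_m$, this component is $S_m$. We
let the call with ports $v_m,v$ correspond to the child $S_m$ with ports
$s_m,s$. The call for any other piece corresponds to the component of $S-s$
in which that piece occurs, with the single port $s$. Properties (i) and
(ii) then hold for all the new calls.

\smallskip\noindent{\em Property (iii).}
Let $x\in C\setminus B$ and $z\in W\cup B$, and put
$\beta=\omega(\hd(x,z))$, so that $d(x,z)\le\beta$. Every new call has $v$
as a port, so we are done if $d(x,B)\le2\beta$. Assume that
$d(x,B)>2\beta$. Then $d(z,B)>\beta$. In particular $z\in W\setminus B$,
and $z$ is on the same side as $x$.

By (iii) for the present call, the bag of some port $s_m$ contains a point
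$p$ with $d(x,p)\le2\beta$. A shortest path from $x$ to $p$ avoids $B$, so
the common side of $x$ and $z$ contains $s_m$. As $\beta<d(z,B)$, we get
$x\in Y_m$. Thus $x$ is given to the call that keeps the port $v_m$, and
(iii) holds with the same $p$.

\smallskip\noindent{\em Condition (\ref{eq:place}).}
Let $x$ be placed at depth $i<h$. Let $z$ lie in the bag created at depth
$j\le i$ on the same branch, and put $\beta=\omega(\hd(x,z))$. For
$j<l\le i$, property (iii) gives a point $p_l$ in a port of the call of
depth $l$, with $d(x,p_l)\le2\beta$. Consider
\[
z,\ p_{j+1},\ \ldots,\ p_i,\ x
\]
as vertices of $\G$. Any two consecutive terms lie among the ports and the
new node of a single call. They are therefore equal, in the same bag, or
joined by a table entry. Their $d$-distance is at most $4\beta$, so by
(\ref{eq:table}) their distance in $\G$ is at most $16\beta$. There are at
most $h$ consecutive pairs, which proves (\ref{eq:place}).

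By induction from depth $h$ to depth $0$, all these calls succeed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Combine Lemmas \ref{lem:sound} and \ref{lem:complete}. Recall that $\omega$
was replaced by $\kappa\omega$, and note that $32h\le64\log_2(2n)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We prove Theorem \ref{thm:lower} by a reduction from 3-SAT. Let $\Phi$ be a
formula in which each clause has three distinct variables, listed in
increasing order. A {\em conflict} is a pair consisting of a positive and a
negative occurrence of the same variable. Choose integers
\[
0<\ell_1\le\ell_1'<\ell_2\le\ell_2'<\cdots<b,
\]
with $b$ polynomial in the size of $\Phi$, so that the conflicts of variable
$j$ can be indexed by the integers $i$ with $\ell_j<i\le\ell_j'$. Let $N$
be a large multiple of $8$. Put $\Lambda=bN\ge4N$ and $D=N^2/1000$.

\medskip\noindent{\bf The graph.}
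We build a graph $\Gamma$ whose edges are real intervals. A {\em strand} is
a copy of $[0,\Lambda]$, with coordinate $\xi$.
\begin{itemize}
\item Start with a strand $F_0$. Let $o_i$ be its point with $\xi=iN$, for
$0\le i\le b$.
\item For each clause add a path from $o_0$ to $o_b$ made of five new
strands $F_1,P_1,F_2,P_2,F_3$, in this order. Along the path, $\xi$
increases on the $F$'s and decreases on the $P$'s. The strands
$F_1,F_2,F_3$ represent the three literals.
\item For conflict $i$, call the point with $\xi=(i-\frac12)N$ on each of
its two strands {\em special}.
\item The special points and the points $o_i$ are called {\em marked}. At
each marked point $u$ attach a {\em stalk} $I_u$ of length $N$, with other
end $u^*$. Set $\xi=\xi(u)$ on $I_u$.
\item Add $k-1$ {\em apex} vertices. Join them to each other and to every
$u^*$ by edges of length $\Lambda$.
\end{itemize}

\medskip\noindent{\bf The metric.}
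Let $\bar\Gamma$ be obtained from $\Gamma$ by identifying all points of
strands that have the same $\xi$. Let $\phi:\Gamma\to\bar\Gamma$ be the
quotient map, and define
\[
\hd(x,y)=\min\bigl\{d_\Gamma(x,y),\ 1+d_{\bar\Gamma}(\phi x,\phi y)\bigr\}.
\]
Since $\phi$ does not increase distances, $\hd$ is a metric and
$\hd(x,y)\ge d_{\bar\Gamma}(\phi x,\phi y)$. In $\bar\Gamma$ the strands
and stalks form a tree of diameter at most $2\Lambda$, so the apices give
no shortcuts in it. In particular, on strands and stalks,
\begin{equation}\label{eq:xi}
\hd(x,y)\ge|\xi(x)-\xi(y)|.
\end{equation}

Let $\sigma(x)$ be the distance in $\Gamma$ from $x$ to the nearest special
point. The set $X$ consists of
\begin{itemize}
\item the points that subdivide $\Gamma$ into intervals of length $1/N$;
\item all $x$ such that $\sigma(x)\le N/8$ and $1+\sigma(x)$ is a power of
$1+10/N^2$.
\end{itemize}
Thus $n=|X|\le\mathrm{poly}(|\Phi|)\,N^2\log N$. A {\em segment} is an
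interval of $\Gamma$ between consecutive points of $X$. Put
\[
r(x)=\tfrac1{100}\min\{N,\,1+\sigma(x)\}.
\]
Every segment with endpoint $x$ has length at most $r(x)/D$. Where
$\sigma\le N/8$ this is ensured by the second kind of points. Elsewhere it
holds because $r(x)/D\ge1/N$.

\begin{Lemma}\label{lem:yes}
If $\Phi$ is satisfiable, then $c_k(\hd)\le16\Lambda$.
\end{Lemma}

\begin{proof}
Fix a satisfying assignment and select a true literal in each clause. We
fold $\Gamma$ by identifying points with equal $\xi$, as follows. All the
selected strands are identified with $F_0$. The other four strands of a
clause form two consecutive pairs, and we identify the two strands of each
pair. A pair preceding the selected strand becomes a path hanging from
$o_0$. A pair following it becomes a path hanging from $o_b$.

Let $g:\Gamma\to\Gamma'$ be this folding. Removing the $k-1$ apices from
$\Gamma'$ leaves a forest. The diameter of $\Gamma'$ is at most $7\Lambda$,
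and
\[
d_{\bar\Gamma}(\phi x,\phi y)\le d_{\Gamma'}(gx,gy)\le d_\Gamma(x,y).
\]
No conflict has both its strands selected. Hence the images of the special
points are at distance at least $N$ from each other.

Call $x\in X$ {\em inner} if $\sigma(x)<N/4$. Put each inner point at
$g(x)$, and attach every other point to $g(x)$ by an edge of length $1$.
This gives a $k$-network $H$.

Let $x\ne y$. If one of them is not inner, then
$d_H(x,y)\ge1+d_{\Gamma'}(gx,gy)\ge\hd(x,y)$. If both are within $N/4$ of
the same special point, then $d_H(x,y)=d_\Gamma(x,y)\ge\hd(x,y)$. For the
remaining inner pairs, $d_H(x,y)\ge N/2$ and $\hd(x,y)\le1+d_H(x,y)$. In all
cases $\hd\le2d_H$.

If $\hd(x,y)\ge1$, then $d_H(x,y)\le7\Lambda+2\le8\Lambda\,\hd(x,y)$. If
$\hd(x,y)<1$, then $\hd(x,y)=d_\Gamma(x,y)$. For two inner points this
gives $d_H(x,y)\le\hd(x,y)$. Otherwise $\hd(x,y)\ge1/N$ and
$d_H(x,y)\le3$. So $d_H\le8\Lambda\,\hd$, and it remains to double all edge
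lengths.
\end{proof}

For the converse, let $H$ be any $k$-network with $\hd\le d_H\le D\hd$. We
will show that $\Phi$ is satisfiable.

For each segment fix a shortest path in $H$ between its endpoints. For a
union $J$ of segments, let the {\em image} $f(J)$ be the union of the
corresponding paths. It is connected if $J$ is. Say that a vertex $p$ of $H$
is {\em near} $x\in X$ if $d_H(p,x)\le r(x)$. Every vertex in the image of a
segment is near both endpoints of that segment. If $p$ is near both $x$ and
$y$, then
\begin{equation}\label{eq:near}
\hd(x,y)\le r(x)+r(y)\le N/50.
\end{equation}

The apices force the image of the strands to behave like a tree. We prove
this by turning well separated sets into a minor, as in \cite{CDNRV}. We
also use the following fact from \cite{WL}. Given three distinct vertices of
a graph, called roots, at least one of two things holds: there are three
disjoint, connected and pairwise adjacent vertex sets, each containing a
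root; or there is a vertex $p$ whose removal leaves no two roots in the
same component.

\begin{Lemma}\label{lem:median}
Let $u_1,u_2,u_3$ be distinct marked points, and let $J$ be the union of
their stalks and all the strands. Some vertex of $H$ belongs to every
connected subgraph of $f(J)$ that contains two of $u_1^*,u_2^*,u_3^*$.
\end{Lemma}

\begin{proof}
Consider the balls of radius $N/2$ in $\Gamma$ around the three points
$u_j^*$ and around the apices. Their images are connected, and by
(\ref{eq:near}) they are pairwise disjoint. Let $R_j$ be the image of the
ball around $u_j^*$. In $f(J)\cup R_1\cup R_2\cup R_3$, contract each $R_j$
to a root.

The images of the apex balls avoid $f(J)$. Take an edge of $\Gamma$ that
joins two apices, or an apex and some $u_j^*$, and consider its part
between the two balls. The image of this part connects the images of the
two balls. By (\ref{eq:near}) it avoids $f(J)$, the images of the other
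balls, and the images of the other such parts. Therefore three sets as in
the first alternative above, together with the $k-1$ apices, would give a
$K_{k+2}$ minor of $H$. This is impossible in a $k$-network.

So the second alternative holds. The vertex $p$ is not a root, because the
image of the strands and of two of the stalks is connected and avoids the
third set $R_j$. Hence $p$ is a vertex of $H$ with the required property.
\end{proof}

For $0<i<b$, let $q_i$ be the vertex given by the lemma for $o_0,o_i,o_b$.
Consider the three paths from $o_i$ to $o_0^*$, $o_i^*$ and $o_b^*$ along
$F_0$ and the stalks. On these paths $\xi\le iN$, $\xi=iN$ and $\xi\ge iN$
respectively, and $q_i$ lies in the images of at least two of them. By
(\ref{eq:xi}) and (\ref{eq:near}), $q_i$ is near a point whose coordinate is
within $N/50$ of $iN$. Applying them once more, for $x$ on a strand or a
stalk,
\begin{equation}\label{eq:q}
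q_i\mbox{ near }x\quad\Longrightarrow\quad|\xi(x)-iN|\le N/25.
\end{equation}

In particular $q_i$ avoids the images of the stalks at $o_0$ and $o_b$. So
every walk from $o_0$ to $o_b$ in the image of the strands visits $q_i$.
Moreover, for $i<b-1$ it visits $q_i$ before it first visits $q_{i+1}$.
Indeed, by (\ref{eq:q}), the image of $F_0\cap\{\xi\ge(i+\frac12)N\}$
connects $q_{i+1}$ to $o_b$ and avoids $q_i$.

Call a strand $F$ representing a literal of variable $j$ {\em selected} if
$q_i\in f(F)$ for all $\ell_j\le i\le\ell_j'$.

\begin{Lemma}\label{lem:clause}
Every clause has a selected strand.
\end{Lemma}

\begin{proof}
Follow the image of the path $F_1P_1F_2P_2F_3$. The first visits to
$q_1,\ldots,q_{b-1}$ occur in this order. Since $\xi$ decreases along $P_1$
and $P_2$, (\ref{eq:q}) shows that each of these two strands accounts for
at most one first visit.

Let the variables be $j_1<j_2<j_3$. Suppose that $F_1$ is not selected.
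Then $q_{\ell'_{j_1}}$ is first visited on $P_1$ or later. So all $q_i$ with
$i\ge\ell_{j_2}$ are first visited on $F_2$ or later. If $F_2$ is not
selected either, then $q_{\ell'_{j_2}}$ is first visited on $P_2$ or later.
So all $q_i$ with $i\ge\ell_{j_3}$ are first visited on $F_3$, which is
therefore selected.
\end{proof}

\begin{Lemma}\label{lem:conflict}
The two strands of a conflict are not both selected.
\end{Lemma}

\begin{proof}
Suppose that the strands $F,F'$ of conflict $i$ are both selected. Let
$u\in F$ and $u'\in F'$ be the special points with coordinate
$m=(i-\frac12)N$. Let $F^-$ and $F^+$ be the parts of $F$ with $\xi\le m$
and $\xi\ge m$, and put
\[
A^-=I_{o_0}\cup(F_0\cap\{\xi\le m-N/4\}),\qquad
A^+=I_{o_b}\cup(F_0\cap\{\xi\ge m+N/4\}).
\]
By (\ref{eq:q}), $q_{i-1}$ lies in the images of $A^-$, $F^-$ and $F'$, and
$q_i$ lies in the images of $A^+$, $F^+$ and $F'$. So the three graphs
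\[
f(A^-\cup F^-\cup I_u),\qquad f(A^+\cup F^+\cup I_u),\qquad
f(A^-\cup F'\cup A^+)
\]
are connected. By Lemma \ref{lem:median} for $o_0,u,o_b$, they have a
common vertex $p$.

By (\ref{eq:xi}) and (\ref{eq:near}), $f(A^-)$ avoids $f(A^+\cup F^+)$, and
$f(A^+)$ avoids $f(F^-)$. Membership in the first two graphs thus leaves
two cases.
\begin{itemize}
\item $p$ is near a point $x\in I_u$.
\item $p$ is near points $x\in F^-$ and $x'\in F^+$. If $\alpha,\alpha'$
are their distances from $u$ along $F$, then (\ref{eq:near}) gives
$\alpha+\alpha'\le(2+\alpha+\alpha')/100$. Hence $\alpha\le2/99$.
\end{itemize}
In both cases write $\alpha$ for the distance from $x$ to $u$. As
$|\xi(x)-m|<1$, the vertex $p$ is not in $f(A^-\cup A^+)$. So it is near
some $y\in F'$. Let $\beta=|\xi(y)-m|$. Since $u$ and $u'$ are special,
(\ref{eq:near}) gives
\[
\hd(x,y)\le\min\{N/50,\ (2+\alpha+\beta)/100\}.
\]
But $d_\Gamma(x,y)\ge N/2$, so $\hd(x,y)=1+d_{\bar\Gamma}(\phi x,\phi y)$.
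This equals $1+\alpha+\beta$ in the first case and is at least
$1+\beta-\alpha$ in the second. Both contradict the last display.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $\Phi$ is satisfiable, then $c_k(\hd)\le c:=16bN$ by Lemma
\ref{lem:yes}. If some $k$-network has distortion at most $D$, then by
Lemmas \ref{lem:clause} and \ref{lem:conflict} the selected literals extend
to a satisfying assignment. So $c_k(\hd)\ge N^2/1000$ when $\Phi$ is not
satisfiable.

Take $N$ of order $|\Phi|^a$, for a sufficiently large constant
$a=a(k,\eps)$. Since $n\le\mathrm{poly}(|\Phi|)N^2\log N$, the gap
$D/c=N/(16000\,b)$ exceeds both $c^{1-\eps}$ and $n^{1/2-\eps}$. The metric
is rational and can be computed in polynomial time.
\end{proof}

\section{Variants of the method}\label{sec:var}

We conclude with the proof of Theorem \ref{thm:var}. We return to the
setting of Section \ref{sec:sep}, with $\omega(s)=cs$. Each procedure below
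either fails or returns a network with the stated guarantee. So we may try
$c=1,2,4,\ldots$ in turn, and we will succeed with some $c=O_k(c_k(\hd))$.

Both procedures have the following form. A call receives a set $C$, chooses
a set $B$, creates a node whose bag contains $B$, and places $C\cap B$
there. It then makes one call for each $B$-piece of $C$, and joins the nodes
of these calls to its own. Suppose that for every call, with node $u$, the
output $H'$ satisfies
\begin{equation}\label{eq:A}
d_{H'}\bigl(x,(u,z)\bigr)\le A\,\hd(x,z)\qquad
\mbox{for all }x\in C,\ z\in B.
\end{equation}
Applying Lemma \ref{lem:pieces} to the last call that contains both points
of a pair, we see that the distortion is at most $Ac$.

\subsection{Distortion independent of $n$}

A call has at most two ports, which are now sets $B$ chosen by its
ancestors. It tries every $B$ of size at most $k+1$. The bag of its node is
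the union of $B$ and the ports, and so has size at most $3k+3$. For each
piece separately, it tries passing on as ports $B$ and at most one of its
own ports. Calls of depth $h$ fail. When a point $x$ is placed, we check
(\ref{eq:A}) with $A=c$ for $x$ and all the calls on its branch, using only
the nodes of that branch. The running time is $n^{O(k\log n)}$, and any
successful run has distortion at most $c^2$.

To see that there is a successful run, follow the regions of $T$, taking
$B$ to be the bag of the pivot. Give a piece the child $S_m$ with both its
ports if it occurs in $S_m$. Otherwise give it the one-port child in which
it occurs. Then the ports of each region are {\em all} its neighbors in $T$,
and property (i) of Lemma \ref{lem:complete} holds.

Let $x$ be placed at depth $i$, and let $z$ belong to the set $B$ chosen at
depth $j\le i$ on its branch. Fix a shortest path in $H$ from $x$ to $z$.
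For $j<l\le i$, let $p_l$ be the first vertex of this path which occurs in
a bag outside the region of depth $l$. It exists because $z$ is such a
vertex. Its predecessor occurs only inside the region, so $p_l$ also occurs
inside the region, and hence belongs to a port. Thus $p_l$ is in the bags
created at depths $l$ and $l-1$.

Since the regions are nested, $x,p_i,\ldots,p_{j+1},z$ appear on the path
in this order. They give a walk in the output of length at most
$d(x,z)\le c\,\hd(x,z)$. This proves part (a). \qed

\subsection{A polynomial time algorithm}

Here we cannot afford to branch over $B$. As in the treewidth algorithm of
Robertson and Seymour \cite{RS}, we accept any separator which makes both
the set and its boundary smaller. We branch only over a bounded amount of
information on how the boundary is connected in $H$.

Let $K=8(k+1)$, $h'=\lfloor\log_2n\rfloor+1$, $w=Kh'$ and
$\rho=\lceil(2wc)^\eps\rceil$. A call receives a set $C$, the union $W$ of
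the sets $B$ chosen by its proper ancestors, a set $Z\subset W$ with
$|Z|\le K$, and a map $a:C\to Z$. Here $C\cap W=\emptyset$. For $x\in C$,
let $R(x)$ be the least integer power of $\rho$ which is at least
$c\,\hd(x,W)$. In the first call $W=Z=\emptyset$, and all conditions
involving $a$ are void. The call fails unless
\begin{equation}\label{eq:tether}
\hd(x,a(x))\le2wR(x)\qquad\mbox{for all }x\in C.
\end{equation}

The call then tries every function $\mu$ on $Z\times Z$ such that
$\mu(z,z)=0$ and, for $z\ne z'$, the value $\mu(z,z')$ is a power of $\rho$
between $\hd(z,z')/(2w)$ and $\rho c\,\hd(z,z')$. For each $\mu$ it finds
{\em one} set $B$ with $|B|\le K/4$, if there is any, such that every
$B$-piece $C'$ of $C$ has the following two properties.
\begin{itemize}
\item $|C'|\le|C|/2$.
\item There is $Z'\subset Z$ with $|Z'|\le3K/4$ such that each $x\in C'$
has a point $z_x\in Z'$ with $\mu(a(x),z_x)\le R(x)$.
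\end{itemize}
It creates a node with bag $Z\cup B$. For each piece $C'$ it makes a call
with data $C'$, $W\cup B$, $Z'\cup B$ and $a'$. Here $a'(x)$ is a
$\hd$-nearest point of $B$ if $\hd(x,B)\le\hd(x,W)$, and $a'(x)=z_x$
otherwise. The call succeeds if, for some $\mu$, such a $B$ is found and all
these calls succeed.

\smallskip\noindent{\em Running time.}
A branch has at most $h'$ calls, so $|W|\le w$. There are at most
$(2+1/\eps)^{K^2}$ functions $\mu$, and finding $B$ takes time $n^{O(k)}$.
Since the pieces are disjoint, the total time is
$(2+1/\eps)^{K^2h'}n^{O(k)}=n^{O(k^2\log(2/\eps))}$.

\smallskip\noindent{\em Distortion.}
The bags have size at most $5K/4=10k+10$. Let $x\in C$ and $z\in B$ for
some call. In every later call containing $x$ we have $z\in W$, and so
$\hd(x,a(x))\le2w\rho c\,\hd(x,z)$ by (\ref{eq:tether}). The point $a(x)$
lies in the bag of that call and in the bag of its parent. Passing through
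these points gives (\ref{eq:A}) with $A=4h'w\rho c$. The distortion is at
most $4h'w\rho c^2=O_k((c\log n)^{2+\eps})$.

\smallskip\noindent{\em Success.}
Regard the edges of $H$ as intervals. Write $x\sim_Ry$ if $x$ and $y$ lie in
the same component of the union of the closed $d$-balls of radius $R$
around the points of $W$. This implies $d(x,y)\le2wR$, and the relation is
preserved when $R$ or $W$ grows. We show by induction on $|C|$ that a call
succeeds whenever
\begin{equation}\label{eq:inv}
x\sim_{R(x)}a(x)\qquad\mbox{for all }x\in C.
\end{equation}
This condition implies (\ref{eq:tether}). For $z\ne z'$, let $\mu(z,z')$ be
the least power $R$ of $\rho$ with $z\sim_Rz'$. This $\mu$ is among the
functions tried.

We claim that a suitable $B$ exists for it. For any set of vertices, $T$
has a bag whose removal leaves at most half of that set in each component
of $H$. Let $B$ be the union of such a bag for $C$ and such a bag for $Z$.
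A piece $C'$ lies in one component $Q$ of $H-B$, so $|C'|\le|C|/2$ and
$|Z\cap Q|\le K/2$.

For each $p\in B$, take the least $R\in\{R(x):x\in C\}$ such that
$p\sim_Rz$ for some $z\in Z$, if there is one, and call one such point
$z(p)$. Let $Z'$ consist of $Z\cap Q$ and the points $z(p)$, so that
$|Z'|\le3K/4$. Let $x\in C'$. If $a(x)\in Q$, take $z_x=a(x)$. Otherwise a
path witnessing (\ref{eq:inv}) passes through some $p\in B$. Then
$a(x)\sim_{R(x)}p\sim_{R(x)}z(p)$, and we take $z_x=z(p)$. This proves the
claim.

The algorithm may find a different $B$, but (\ref{eq:inv}) holds for the new
calls whichever it finds. If $\hd(x,B)\le\hd(x,W)$, then $d(x,a'(x))$ is at
most the new value of $R(x)$. Otherwise $R(x)$ is unchanged, and
$x\sim_{R(x)}a(x)\sim_{R(x)}z_x$ by the choice of $\mu$. This completes the
induction and proves part (b). \qed

\end{document}
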